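# Choosing Toll Locations on Parallel Edges: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

A road operator who can afford only $b$ tolls has to decide where to put them. We study this decision on single-commodity networks of parallel edges. The goal is to minimize the total travel time of the induced equilibrium up to an additive error $\varepsilon$, in time polynomial in the input size and $\log(1/\varepsilon)$. For every fixed non-negative, convex, strictly increasing and unbounded rational function $h$ with rational coefficients, we classify the problem for latencies of the form $h(\beta_e+x/w_e)$. It is polynomial if $h$ satisfies an explicit pair of inequalities. Otherwise it is NP-hard, and W[1]-hard in $b$. The inequalities hold whenever $h$ has non-positive Schwarzian derivative, which covers affine and $M/M/1$ latencies. When they hold, it is optimal to toll the edges that rank highest under a two-parameter index. In contrast, the problem is hard for the Bureau of Public Roads functions of every fixed integer degree at least two. The hardness results use binary encoded numbers and exponentially small $\varepsilon$.

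## 1 Introduction

Drivers ignore the delay they cause to others, and tolls are the classical remedy. A toll station is expensive, however, and a city with many access roads may be able to equip only a few. The effects of these stations do not add up. A toll on one road pushes traffic onto the free roads and thereby changes the value of every other toll.

Harks, Kleinert, Klimm and Möhring [7] studied two versions of this problem. In the first, the tollable edges are prescribed. For parallel edges they obtained a polynomial algorithm for every class $\mathcal L(h)$ of latencies generated from one convex function $h$ by shifting and rescaling its argument. Such classes include the $M/M/1$ functions, as well as the shifted powers $(\beta+x/w)^p$, which they proposed as a substitute for the Bureau of Public Roads (BPR) functions $\beta+(x/w)^p$. In the second version, only the number of tolls is bounded. They proved this *cardinality constrained toll problem* hard on multi-commodity networks and treated it with heuristics that rank the edges and take the first $b$.

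We ask what happens where the two versions meet. *For which classes $\mathcal L(h)$ can the best $b$ of $m$ parallel edges be found efficiently, and can they be found by ranking?* The problem resembles a nonlinear knapsack problem, so one might expect it to be hard throughout. It turns out that the answer depends on $h$, and we determine exactly how when $h$ is rational.

### 1.1 Related Work

For a prescribed set of tollable edges, Hoefer et al. [9] proved NP-hardness with two commodities and solved the case of parallel edges with affine latencies. Bonifaci et al. [4] extended the positive result to upper bounds on the tolls, Jelinek et al. [10] to heterogeneous users, and Harks et al. [7] to nonlinear latencies under Lipschitz assumptions. None of these algorithms chooses the edges.

The minimum tollbooth problem of Hearn and Ramana [8] asks for the fewest tolls that induce the system optimum. Basu et al. [1] solved it on series-parallel networks, and Nickerl [13] proved parameterized hardness of an atomic variant. Klimm and Matuschke [11] characterized the sets on which tolls and subsidies can induce every flow. In these problems the flows to be induced are specified in advance. In ours, the best attainable flow depends on the chosen edges.

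Verhoef et al. [16] analyzed optimal tolls in the presence of a free alternative, and our first-order conditions are a fixed-demand form of that classical rule. Selecting toll points by an estimated gain was proposed as a heuristic by Verhoef [15]. Bhaskar et al. [3] found an extreme-point property for a different budget problem on parallel edges, that of adding capacity. We are not aware of an earlier polynomial algorithm or hardness proof for the cardinality constrained toll problem on parallel edges.

### 1.2 Results and Paper Outline

Section 2 defines the gain of an edge and a condition on $h$ that we call the *exchange property*.

In Section 3 we relax the problem by allowing a fraction of a road to be tolled for the same fraction of one unit of budget. Under the exchange property, this non-convex relaxation has an integral optimum, formed by the edges of largest gain (Theorem 3.1). For fixed rational $h$, this yields a polynomial algorithm (Theorem 3.2). The property holds whenever $2h'h'''\le 3(h'')^2$ (Theorem 3.3).

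In Section 4 we show that the problem is NP-hard and W[1]-hard for every rational $h$ without the exchange property (Theorem 4.2). We prove the same for BPR functions of each integer degree $p\ge2$ (Theorem 4.3). Thus $(\beta+x/w)^4$ and $\beta+(x/w)^4$ lie on opposite sides of the boundary.

## 2 Preliminaries

An instance consists of a set $E$ of $m$ parallel edges, a demand $d>0$, a set $T\subseteq E$ and an integer $b\ge0$. Each latency $\ell_e$ is smooth, non-negative, convex and strictly increasing on an interval $[0,\mu_e)$, with $\mu_e\le\infty$, and tends to infinity at $\mu_e$. We assume $d<\sum_e\mu_e$. The cost of a flow is $C(f)=\sum_e c_e(f_e)$, where $c_e(x)=x\ell_e(x)$.

A toll vector $\tau\ge0$ is *feasible* if its support consists of at most $b$ edges of $T$. It induces the unique flow of value $d$ whose used edges minimize $\ell_e(f_e)+\tau_e$. Subtracting the smallest toll from all edges changes nothing, so we assume $b<m$.

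To *solve* an instance means to compute, for given $\varepsilon>0$, feasible tolls whose induced cost is within $\varepsilon$ of the minimum. All input numbers, including $\varepsilon$, are binary encoded rationals. Our algorithm allows any $T$, and our hardness results hold for $T=E$.

A *profile* is a smooth, convex, strictly increasing function $h:[0,Z)\to\mathbb R_{\ge0}$, with $Z\le\infty$, that tends to infinity at $Z$. It is *rational* if it is a rational function with rational coefficients. We consider the classes

$$\mathcal L(h)=\{h(\beta+x/w): 0\le\beta<Z,\ w>0\},\qquad \mathcal B_p=\{\beta+(x/w)^p:\beta,w>0\}.$$

In both, an edge is specified by its *offset* $\beta$ and its *width* $w$.

**Levels.** Let $u_e(L)=\ell_e^{-1}(L)$ for $L>\ell_e(0)$, and $u_e(L)=0$ otherwise. By the equilibrium conditions (cf. [7, 9]), a flow $f$ of value $d$ is induced by tolls supported in $S$ if and only if there is a *level* $L\ge0$ with

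$$f_e=u_e(L)\quad(e\notin S),\qquad 0\le f_e\le u_e(L)\quad(e\in S).\tag{1}$$

The tolls $\tau_e=\max\{0,L-\ell_e(f_e)\}$ for $e\in S$ then induce $f$.

**Gains.** Suppose that traffic removed from an edge can be rerouted at a cost of $\lambda$ per unit. The *gain* from tolling $e$ is

$$\gamma_e(L,\lambda)=(L-\lambda)u_e(L)-\min_{0\le g\le u_e(L)}\bigl(c_e(g)-\lambda g\bigr).$$

Since $C(f)=\lambda d+\sum_e(c_e(f_e)-\lambda f_e)$, condition (1) implies, for every $\lambda$,

$$C(f)\ \ge\ \Lambda_S(L,\lambda):=\lambda d+(L-\lambda)\sum_{e\in E}u_e(L)-\sum_{e\in S}\gamma_e(L,\lambda).\tag{2}$$

Equality holds if each $e\in S$ carries the minimizer $g_e$ in the definition of its gain.

Now let $r=\lambda-L>0$. The gain is positive exactly when $u_e>0$ and $c_e'(u_e)>\lambda$. In that case $0<g_e<u_e$, $c_e'(g_e)=\lambda$, and $\gamma_e$ is smooth, with

$$y_e:=-\partial_\lambda\gamma_e=u_e-g_e,\qquad P_e:=\partial_L\gamma_e=u_e-ru_e'.$$

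All these quantities are proportional to the width. For fixed $(L,\lambda)$, the ratios

$$A(\beta)=y_e/\gamma_e,\qquad B(\beta)=P_e/\gamma_e$$

therefore depend only on the offset.

If a group of free edges carries the total flow $U(L)$, we put $\kappa=1-rU''(L)/(2U'(L))$. Then

$$\partial_L^2\bigl[(L-\lambda)U(L)\bigr]=2\kappa U'(L).\tag{3}$$

For edges from $\mathcal L(h)$ and $L=h(z)$, this number is the same for every group:

$$\kappa=1+\frac{r\,h''(z)}{2h'(z)^2}.$$

Moreover, the offsets of positive gain form the interval $0\le\beta<z-r/h'(z)$.

**Definition 2.1.** *A profile $h$ has the* exchange property *if*

$$0\le\kappa A'(\beta)\le B'(\beta)$$

*for all $z\in(0,Z)$, all $r>0$ and all $0\le\beta<z-r/h'(z)$.*

The next lemma makes these inequalities explicit.

**Lemma 2.2.** *Consider an edge from $\mathcal L(h)$ with unit width and positive gain $\gamma$. Put*

$$\zeta=\beta+g,\qquad \Delta=h(z)-h(\zeta),\qquad \nu=\frac{h'(\zeta)}{2h'(\zeta)+gh''(\zeta)}.$$

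*Then $y=z-\zeta$, $r=gh'(\zeta)-\Delta$, and*

$$\gamma=y\Delta+g\bigl(\Delta-yh'(\zeta)\bigr),\qquad \gamma^2A'=y\Delta-\nu\gamma,\qquad \gamma^2B'=y\Delta+r\Bigl(y-\frac{\Delta}{h'(z)}\Bigr)>0.$$

*Proof.* The equation $c'(g)=\lambda$ reads $h(\zeta)+(\zeta-\beta)h'(\zeta)=\lambda$. It gives the formula for $r$ and, by differentiation, $dy/d\beta=-\nu$. The definitions give $\gamma=g\Delta-ry$ and $P=z-\beta-r/h'(z)$. Hence $dP/d\beta=-1$, and the envelope theorem gives $d\gamma/d\beta=-\Delta$. The formulas for $A'$ and $B'$ follow from the quotient rule. Finally, $\Delta\le yh'(z)$ by convexity, so $B'>0$. □

The exchange property thus consists of two inequalities over all $0<g\le\zeta<z<Z$ with $gh'(\zeta)>\Delta$. For rational profiles it is decidable by quantifier elimination [2].

## 3 A Polynomial Algorithm under the Exchange Property

### 3.1 Tolling Fractions of Edges

Divide each edge $e$ into a tolled lane, which takes a share $\xi_e$ of its width, and a free lane. Charging $\xi_e$ to the budget leads to the relaxation

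$$\begin{array}{ll}\min&\sum_e\bigl[(1-\xi_e)Lu_e(L)+\xi_ec_e(g_e)\bigr]\\[2pt]
\text{s.t.}&\sum_e\bigl[(1-\xi_e)u_e(L)+\xi_eg_e\bigr]=d,\\[2pt]
&L\ge0,\qquad 0\le g_e\le u_e(L)\quad(e\in E),\\[2pt]
&\xi\in[0,1]^E,\qquad \operatorname{supp}\xi\subseteq T,\qquad \sum_e\xi_e\le b.\end{array}\tag{4}$$

By (1), its solutions with integral $\xi$ describe exactly the flows induced by feasible tolls.

A *top set* for $(L,\lambda)$ is obtained by sorting the edges of $T$ with positive gain in non-increasing order of gain and taking the first $b$, or all of them if there are fewer.

**Theorem 3.1.** *Let $h$ be a profile with the exchange property, and let all latencies lie in $\mathcal L(h)$. Then there are $L<\lambda$ such that every top set for $(L,\lambda)$ is the support of an optimal toll vector. The optimal cost equals the value of (4).*

*Proof.* Since $b<m$, the objective of (4) is at least $L\min_eu_e(L)$. This tends to infinity with $L$, so the optimal solutions form a non-empty compact set. Choose one with $L$ minimal, and set $\xi_e=0$ whenever $g_e=u_e(L)$.

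Let $K=\{e:u_e(L)>0\}$ and $U=\sum_{e\in K}(1-\xi_e)u_e$. We have $U(L)>0$. Otherwise, every $e\in K$ would have $\xi_e=1$ and $g_e<u_e(L)$, and $L$ could be lowered. Hence $W=U'(L)>0$, and we define

$$\lambda=L+U(L)/W.$$

Let $J$ consist of $\operatorname{supp}\xi$ and all edges of $T$ with positive gain at $(L,\lambda)$. For $e\in J$ with $\xi_e=0$, replace $g_e$ by the minimizer in the definition of the gain. This affects neither feasibility nor cost. Now $J\subseteq K$, and $g_e<u_e(L)$ for all $e\in J$.

*Reduction to a smooth problem.* Delete the edges outside $K$, require $\operatorname{supp}\xi\subseteq J$, and drop the upper bounds on the variables $g_e$, $e\in J$. We claim that our solution is a local minimum of the resulting problem.

Consider a nearby feasible point $(\xi',L',g')$. It satisfies $g'_e<u_e(\min\{L,L'\})$ for $e\in J$. If $L'\le L$, the deleted edges remain empty, and the point is feasible for (4) with the same cost. If $L'>L$, reinsert the deleted edges. By continuity, there is $L''\in[L,L']$ at which all free lanes together carry the flow that the free lanes of $K$ carried at $L'$. This gives a solution of (4) of no greater cost, and the claim follows.

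*First-order conditions.* As $W>0$, the demand constraint locally determines $L$ as a smooth function of $(\xi,g)$. On the feasible set the objective equals

$$\Psi=\lambda d+\sum_{e\in K}\bigl[(1-\xi_e)(L-\lambda)u_e(L)+\xi_e(c_e(g_e)-\lambda g_e)\bigr].$$

By the choice of $\lambda$, we have $\partial_L\Psi=0$ at our solution.

Let $\xi_e>0$. Since $c_e'(0)<L<\lambda$, optimality gives $g_e>0$ and $c_e'(g_e)=\lambda$, so $e$ has positive gain. Thus $J$ is exactly the set of edges in $T$ of positive gain, and $\partial_{\xi_e}\Psi=-\gamma_e$ on $J$. It follows that $\xi$ solves

$$\max\Bigl\{\sum_{e\in J}\gamma_e\xi_e:\ \xi\in[0,1]^J,\ \sum_{e\in J}\xi_e\le b\Bigr\}.\tag{5}$$

*Ties.* Let $i,j\in J$ be distinct, with $\xi_i>0$, $\xi_j<1$ and $\gamma_i=\gamma_j=\gamma$. We claim that $\ell_i=\ell_j$. Equal gains and equal offsets force equal widths, so suppose that $\beta_i\ne\beta_j$. Put

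$$Y=y_j-y_i=\gamma\bigl(A(\beta_j)-A(\beta_i)\bigr),\qquad Q=P_j-P_i=\gamma\bigl(B(\beta_j)-B(\beta_i)\bigr).$$

Lemma 2.2 gives $Q\ne0$. Integrating the exchange property shows that $Y$ lies in the closed interval with endpoints $0$ and $Q/\kappa$.

Fix a real number $v$. For small $t\ge0$, move an amount $t$ from $\xi_i$ to $\xi_j$, add $t(Y-v)/\xi_i$ to $g_i$, and let $L$ follow the demand constraint. Differentiating that constraint gives $\dot L=v/W$ at $t=0$. The first derivative of the cost is $\gamma_i-\gamma_j=0$.

For the second derivative we use $\partial_L\Psi=0$, equation (3), $\partial_L\partial_{\xi_e}\Psi=-P_e$ and $\partial_{g_i}\partial_{\xi_i}\Psi=0$. It equals

$$\frac2W\,v(\kappa v-Q)+\frac{c_i''(g_i)}{\xi_i}(Y-v)^2.\tag{6}$$

The first term is negative strictly between its two simple roots $0$ and $Q/\kappa$. If $Y$ lies strictly between them, take $v=Y$. If $Y$ is a root, move $v$ slightly from $Y$ towards the other root. The first term then decreases linearly, while the second grows only quadratically. In either case (6) is negative, contradicting local minimality.

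*Rounding.* The incidence vector of any top set also solves (5). If it differs from $\xi$, then both vectors have coordinate sum $b$, and they differ only on edges of one common gain. The claim on ties applies to every pair $i,j$ where $\xi$ is larger at $i$ and smaller at $j$. Hence all edges on which the vectors differ have the same latency, and therefore the same $g_e$. Replacing $\xi$ by the incidence vector preserves the total flow and the cost in (4). □

The minimum of (4) may be difficult to locate by local search. The theorem lets us avoid this, because we only need the order of the gains at $(L,\lambda)$.

### 3.2 Enumerating the Top Sets

We list all possible orders by subdividing the parameter plane. This is a standard device in combinatorial optimization, see for example Onn and Rothblum [14].

**Theorem 3.2.** *For every fixed rational profile $h$ with the exchange property, the problem on parallel edges with latencies in $\mathcal L(h)$ can be solved in time polynomial in the input size and $\log(1/\varepsilon)$.*

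*Proof.* The statements $\gamma_i>0$ and $\gamma_i\ge\gamma_j$ are fixed first-order formulas over the reals in $L$, $\lambda$ and the parameters of the two edges. Eliminate their quantifiers once, and substitute the parameters of all pairs. This gives $O(m^2)$ bivariate polynomials of bounded degree whose signs determine the top sets.

A family of $s$ such polynomials realizes $O(s^2)$ sign vectors, and these can be listed in polynomial time [2]. We obtain $O(m^4)$ sets, among them a top set for every $(L,\lambda)$. By Theorem 3.1, one of them supports optimal tolls.

It remains to optimize the tolls on a given set $S$. This is the problem treated in [7]. We give a direct argument that needs no Lipschitz assumption.

Number the edges so that $\beta_1\le\dots\le\beta_m$. The untolled equilibrium costs at most $C_0=d\,h(z_0)$, where $z_0=(d+\sum_ew_e\beta_e)/\sum_ew_e<Z$. Choose a rational $\beta_{m+1}\in(\beta_m,Z)$ with

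$$(\min\nolimits_ew_e)\,(\beta_{m+1}-\beta_m)\,h(\beta_{m+1})\ge C_0.$$

Either $Z=\infty$ and $h$ grows at least linearly, or $h$ has a pole at the fixed algebraic number $Z$. Doubling or bisection therefore finds such a number, of polynomial size, in polynomial time. In (1) we may take $L=h(z)$ to be the largest latency of a used edge. An optimal solution then has $z\le\beta_{m+1}$.

For each $k\in\{1,\dots,m\}$, restrict $z$ to $[\beta_k,\beta_{k+1}]$. There, $u_e(h(z))=w_e(z-\beta_e)$ for $e\le k$, and $u_e(h(z))=0$ for $e>k$. Hence (1) and the demand constraint define a rational polytope in $(z,f)$. On it, $C$ is convex, can be evaluated exactly at rational points, and has a gradient bound of polynomial bit length. The ellipsoid method [6] detects emptiness or finds a feasible point within $\varepsilon$ of the minimum in polynomial time. We return the tolls of the best point over all $S$ and $k$. □

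The list of candidate sets does not depend on the demand.

### 3.3 Profiles with the Exchange Property

The Schwarzian derivative of $h$ is $h'''/h'-\frac32(h''/h')^2$. As is well known [12], it is non-positive exactly when $(h')^{-1/2}$ is convex.

**Theorem 3.3.** *Every profile with non-positive Schwarzian derivative on $(0,Z)$ has the exchange property.*

*Proof.* Put $a=h''/(2h')\ge0$. The tangent inequality for $(h')^{-1/2}$ at a point $s$ reads

$$h'(t)^{-1/2}\ge h'(s)^{-1/2}\bigl(1-a(s)(t-s)\bigr).$$

Where the right side is positive, this bounds $h'(t)$ from above. Integrating over $[\zeta,z]$, once with $s=z$ and once with $s=\zeta$, yields

$$\Delta\bigl(1+a(z)y\bigr)\le yh'(z),\qquad \Delta\bigl(1-a(\zeta)y\bigr)\le yh'(\zeta).\tag{7}$$

The second inequality is trivial when $a(\zeta)y\ge1$.

By Lemma 2.2 and the second inequality, $\gamma\le y\Delta(1+ga(\zeta))=y\Delta/(2\nu)$. Thus $A'>0$. By the first inequality and $\kappa=1+ra(z)/h'(z)$,

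$$\kappa\gamma^2A'\le\kappa y\Delta\le y\Delta+r\Bigl(y-\frac{\Delta}{h'(z)}\Bigr)=\gamma^2B'.\qquad\square$$

**Corollary 3.4.** *On parallel edges, the problem is solvable in polynomial time for each of the following classes: strictly increasing affine latencies, $M/M/1$ latencies, and the shifted powers $(\beta+x/w)^p$ for a fixed integer $p\ge1$.*

*Proof.* The function $(h')^{-1/2}$ is convex for $h(z)=z^p$ and for $h(z)=1/(1-z)$. The $M/M/1$ latency $t_e\mu_e/(\mu_e-x)$ arises from the latter profile with $\beta_e=1-1/t_e$ and $w_e=t_e\mu_e$, once time is scaled so that all $t_e\ge1$. □

For the first two classes the ranking has only one parameter. Direct calculation gives

$$\gamma_e=\frac{w_e}{4}\,(2L-\lambda-t_e)_+^2\quad\text{for }\ell_e(x)=t_e+\frac{x}{w_e},$$

$$\gamma_e=\frac{\lambda\mu_e}{L}\Bigl(\frac{L}{\sqrt\lambda}-\sqrt{t_e}\Bigr)_+^2\quad\text{for }\ell_e(x)=\frac{t_e\mu_e}{\mu_e-x}.$$

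An optimal set therefore consists of the at most $b$ highest positive lines $\sqrt{w_e}(\theta-t_e)$, respectively $\sqrt{\mu_e}(\theta-\sqrt{t_e})$, at some abscissa $\theta$. A sweep over $\theta$ produces $O(m^2)$ candidates.

The exchange property is not preserved under sums.

**Example 3.5.** *Let $h(z)=80z+1/(1-z)$, the sum of an affine and an $M/M/1$ profile. Take $g=\zeta=3/4$ and $z=47/48$. Lemma 2.2 gives $\Delta=187/3$, $r=29/3>0$, $\nu=1/3$ and $\gamma=583y/3$. Hence $\gamma^2A'=-22y/9<0$, and $h$ does not have the exchange property.*

## 4 Hardness

We call the problem *hard* for a class if, on parallel edges with $T=E$, it is NP-hard and W[1]-hard with parameter $b$. The latter excludes a running time of $\phi(b)$ times a polynomial, for any computable $\phi$, unless FPT = W[1].

### 4.1 A General Reduction

For $v=Y$, expression (6) is $2Y(\kappa Y-Q)/W$. When this is positive, a mixture of tied edges can be better than either extreme. We use this effect to make the operator balance a subset sum.

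**Lemma 4.1.** *Consider $\mathcal L(h)$ for a rational profile, or $\mathcal B_p$ for an integer $p\ge2$. Suppose there are rationals $L_0<\lambda_0$, a rational offset $\beta_0>0$, and finitely many* background edges *from the class, with rational parameters and total free flow $U(L)$, such that:*

1. *$L_0$ is the unique global minimizer of $\psi(L)=(L-\lambda_0)U(L)$, and no background edge has $\ell_e(0)=L_0$.*
2. *At $(L_0,\lambda_0)$, the offset $\beta_0$ has positive gain and satisfies $A'(\kappa A'-B')>0$, where $\kappa$ is formed from $U$.*

*Then the problem is hard for this class.*

*Proof.* Deciding whether exactly $b$ of a list of integers sum to a target is NP-hard, and it is W[1]-hard in $b$ [5]. Multiplying each integer by $b$ and subtracting the target makes the target zero. Call the new integers $a_k$, and put $a^*=1+\sum_k|a_k|$. Append $b+1$ copies of $a^*$ and the number $-(b+1)a^*-\sum_ka_k$. No zero-sum set of size $b$ contains an appended number.

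We may therefore start from integers $a_1,\dots,a_n$ with total sum zero and ask for a zero-sum subset of size $b$. Put

$$D=\max_k|a_k|,\qquad s_k=a_k/D,\qquad \alpha=b/n,\qquad X_S=\sum_{k\in S}s_k.$$

We will choose large integers $\omega$, $N\ge\omega$ and $K$, in this order and independently of the input, and set $\eta=1/(Kn^2D^2)$. All estimates are uniform in $\alpha\in[0,1]$. Constants in $O(\cdot)$ may depend on $\omega$, but not on $K$ or the input.

*The reference function.* Write $u_\beta,\gamma_\beta$ for the flow and gain of a unit-width edge with offset $\beta$. Fix a small compact rectangle $I\times I'$ around $(L_0,\lambda_0)$ on which $L<\lambda$, $U$ is smooth with $U'>0$, and $\gamma_\beta>0$ for $\beta$ near $\beta_0$. This is possible because $\psi(L_0)<\psi(\lambda_0)=0$. Define

$$F(L,\lambda)=\lambda d_1+(L-\lambda)\bigl(\omega U(L)+u_{\beta_0}(L)\bigr)-\alpha\gamma_{\beta_0}(L,\lambda).$$

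Since $U''\le0$ on $I$, we have $\partial_L^2F\ge1$ on the rectangle for large $\omega$. Let $L_1$ minimize $F(\cdot,\lambda_0)$ on $I$. It does not depend on $d_1$ and tends to $L_0$ as $\omega\to\infty$. Put $\pi=(L_1,\lambda_0)$ and

$$d_1=\omega U(L_1)+u_{\beta_0}(L_1)-\alpha y_{\beta_0}(\pi)>0.$$

Then $\nabla F(\pi)=0$. By (3), the Hessian $H$ of $F$ at $\pi$ satisfies

$$\frac{H}{\omega U'(L_0)}\longrightarrow\begin{pmatrix}2\kappa&-1\\-1&0\end{pmatrix}\qquad(\omega\to\infty).$$

Let $v=\gamma_{\beta_0}\cdot(B'(\beta_0),-A'(\beta_0))^\top$, evaluated at $\pi$, and $q=-\frac12v^\top H^{-1}v$. Inverting the limit matrix gives

$$\omega U'(L_0)\,q\longrightarrow\gamma_{\beta_0}^2\,A'(\kappa A'-B')>0,$$

with the right side evaluated at $(L_0,\lambda_0)$. For fixed large $\omega$, we thus have $q\ge q_0$ for a rational constant $q_0>0$.

*The instance.* Take $nN$ copies of each background edge, with widths multiplied by $\omega/N$. Add $n$ *items* with offsets and widths

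$$\beta_k=\beta_0+\eta s_k,\qquad w_k=\gamma_{\beta_0}(\pi)/\gamma_{\beta_k}(\pi).$$

All items have the same gain at $\pi$. The demand is $nd_1$, the budget is $b$, and $\varepsilon=q_0\eta^2/(2nD^2)$.

The numbers $d_1$ and $w_k$ are values of fixed semialgebraic functions of $\alpha$ and $\beta_k$. We can therefore replace them in polynomial time by rationals within distance $\eta^3$. This changes the functions $\Lambda_S/n$ below, and their derivatives, by $O(\eta^3)$.

*The cost of tolling $b$ items.* For a set $S$ of $b$ items, write $\Lambda_S/n=F+R_S$. Up to rounding,

$$R_S=(L-\lambda)\,\frac1n\sum_{k=1}^n(w_ku_{\beta_k}-u_{\beta_0})-\frac1n\sum_{k\in S}(w_k\gamma_{\beta_k}-\gamma_{\beta_0}).$$

On $I\times I'$, this function and its derivatives up to order three are $O(\eta)$. The equal gains and $\sum_ks_k=0$ give

$$R_S(\pi)=\rho+O(\eta^3),\qquad \nabla R_S(\pi)=-\frac{\eta X_S}{n}\,v+O(\eta^2),$$

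where $\rho$ does not depend on $S$. By the implicit function theorem, $\Lambda_S$ has a critical point

$$(L_S,\lambda_S)=\pi-H^{-1}\nabla R_S(\pi)+O(\eta^2).$$

Taylor expansion gives its value as

$$V(S)=n\bigl(F(\pi)+\rho\bigr)+\frac{q\eta^2X_S^2}{n}+O(n\eta^3).\tag{8}$$

The equation $\partial_\lambda\Lambda_S=0$ says that the flows $g_e$ on $S$ and $u_e(L_S)$ elsewhere meet the demand. So tolls on $S$ attain the cost $V(S)$. Conversely, $\Lambda_S(\cdot,\lambda_S)$ is convex on $I$. By (2), tolls on $S$ whose level lies in $I$ therefore cost at least $V(S)$.

*Near-optimal tolls have this form.* Consider tolls within $\varepsilon$ of the optimum, with flow $f$, level $L$ and support $S'$. By (8),

$$C(f)\le nF(\pi)+O(n\eta).\tag{9}$$

As $F(\pi)\le F(L_0,\lambda_0)\le\lambda_0d_1+\omega\psi(L_0)$, it follows that

$$\sum_e\bigl(c_e(f_e)-\lambda_0f_e\bigr)\le n\bigl(\omega\psi(L_0)+1\bigr).$$

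Each item and each tolled copy contributes at least $-\lambda_0u_e(\lambda_0)\ge-M$ to this sum, where $M$ is independent of $\omega$ and $N$. The free copies together contribute at least $n\omega\min\{\psi(L),0\}$. Hence

$$\min\{\psi(L),0\}\le\psi(L_0)+(2M+1)/\omega.$$

The function $\psi$ is continuous and non-negative beyond $\lambda_0$. For large $\omega$, assumption 1 therefore forces $L\in I$.

On $I\times\{\lambda_0\}$, every item has gain at least some constant $\underline\gamma>0$. Choose $N$ so that every copy has gain at most $\underline\gamma/2$ there. If $S'$ contains fewer than $b$ items, extend its items to a set $S$ of $b$ items. Then

$$C(f)\ge\Lambda_{S'}(L,\lambda_0)\ge\Lambda_S(L,\lambda_0)+\underline\gamma/2\ge nF(\pi)-O(n\eta)+\underline\gamma/2.$$

This contradicts (9) for large $K$. So $S'$ consists of $b$ items, and $C(f)\ge V(S')$.

Finally, suppose that a zero-sum set exists but $X_{S'}\ne0$. Then $|X_{S'}|\ge1/D$. By (8), $C(f)$ exceeds the optimum by at least $2\varepsilon-O(n\eta^3)$, which is more than $\varepsilon$ for large $K$. Thus a zero-sum set exists if and only if $S'$ is one. The reduction takes polynomial time and preserves $b$. □

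### 4.2 Profiles without the Exchange Property

**Theorem 4.2.** *If a rational profile $h$ does not have the exchange property, then the problem is hard for $\mathcal L(h)$.*

*Proof.* Let $(z,r,\beta_0)$ violate Definition 2.1. By continuity, we may take all three numbers rational and $\beta_0>0$. Put $L_0=h(z)$ and $\lambda_0=L_0+r$. Use a single background edge of unit width and offset $z-r/h'(z)$.

Its cost function $c$ is strictly convex, and $c'(U(L_0))=\lambda_0$. Hence $\psi=c(U)-\lambda_0U$ satisfies assumption 1 of Lemma 4.1. Since $B'>0$, the violation means that $A'<0$ or $\kappa A'>B'>0$. Both cases give assumption 2. □

Theorems 3.2 and 4.2 together classify all rational profiles. The proof of Theorem 3.2 optimizes the tolls on a given set for *every* rational profile, so the hardness is due entirely to the choice of edges.

### 4.3 BPR Functions

For BPR functions, $\kappa$ depends on which edges are free. We make it large by adding a narrow edge that has only just come into use.

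**Theorem 4.3.** *For every fixed integer $p\ge2$, the problem is hard for $\mathcal B_p$.*

*Proof.* Adding a common constant to all offsets and to $L_0,\lambda_0$ preserves both assumptions of Lemma 4.1. We may therefore work with offsets and levels of either sign and shift them at the end.

*The background.* Let $L_0=1$, and let $\delta>0$ be the $p$-th power of a small rational. Take two edges with total free flow

$$U(L)=L_+^{1/p}+4\delta^{2-1/p}\,(L-1+\delta)_+^{1/p}.$$

Then $U(1)=1+4\delta^2$, $U'(1)=(1+4\delta)/p$ and $U''(1)=-5(p-1)/p^2$. Put $\lambda_0=1+r$, where

$$r=U(1)/U'(1)=p(1-\vartheta),\qquad \vartheta=4\delta+O(\delta^2).$$

As $\delta\to0$, we have $\kappa\to1+\frac52(p-1)>p+1$.

On $[1-\delta,\lambda_0]$, the function $\psi$ is strictly convex and stationary at $1$, with

$$\psi(1)=-rU(1)=-p\bigl(1-\vartheta+4\delta^2+O(\delta^3)\bigr).$$

It is non-negative beyond $\lambda_0$. For $L\le1-\delta$, minimizing $(L-\lambda_0)L_+^{1/p}$ gives

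$$\psi(L)\ge-p\Bigl(\frac{\lambda_0}{p+1}\Bigr)^{1+1/p}=-p\Bigl(1-\vartheta+\frac{8\delta^2}{p+1}+O(\delta^3)\Bigr).$$

Since $8/(p+1)<4$, we can fix $\delta$ so that assumption 1 holds and $\kappa>p+1$.

*The items.* A unit-width edge with offset $\beta<1-r/p$ has positive gain, with $u^p=1-\beta$ and $(p+1)g^p=1-\beta+r$. The ratio $\varphi=g/u$ is a smooth reparameterization of these offsets. It ranges over $(\varphi_0,1)$, where $\varphi_0=(p+1)^{-1/p}$. From $\gamma=pg^{p+1}-ru$, $y=u(1-\varphi)$ and $P=u(p+1)(1-\varphi^p)/p$, we obtain

$$A=\frac{(1-\varphi)\bigl((p+1)\varphi^p-1\bigr)}{r\bigl(p\varphi^{p+1}-(p+1)\varphi^p+1\bigr)},\qquad B=\frac{p+1}{p}\,(1+\varphi+\dots+\varphi^{p-1})\,A.$$

These expressions extend smoothly to $\varphi_0$, where $A=0$ and $dA/d\varphi>0$. As $\varphi\downarrow\varphi_0$, it follows that

$$\frac{B'}{A'}\longrightarrow\frac{p+1}{p}\,(1+\varphi_0+\dots+\varphi_0^{p-1})<p+1<\kappa.$$

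For a rational offset with $\varphi$ close to $\varphi_0$, we thus have $A'(\kappa A'-B')=(A')^2(\kappa-B'/A')>0$. This is assumption 2. □

## 5 Conclusions

For rational profiles, the exchange property determines the complexity of choosing toll locations on parallel edges. If it holds, the lane relaxation is exact, a suitable ranking selects an optimal set, and the problem is solvable in polynomial time. If it fails at even one point, the problem is NP-hard and W[1]-hard in the number of tolls. Affine latencies, $M/M/1$ latencies and shifted powers are tractable. BPR functions of integer degree at least two are hard, so replacing them by shifted powers changes the complexity of the selection problem.

Our reductions need exponentially small errors and do not exclude algorithms whose running time is polynomial in $1/\varepsilon$. We also leave open whether a ranking theorem holds on larger classes of networks, such as series-parallel networks.
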